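\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\sign}{\operatorname{sign}}
\newcommand{\mean}{\mathsf{E}}
\newcommand{\var}{\mathsf{D}}
\newcommand{\prob}{\mathsf{P}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{A short proof of the mean-square bound for the estimate\\ of the characteristic exponent of stable laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the bound of Yanushkevichiene and Saenko for the quadratic deviation of the logarithmic-moment estimate of the exponent $\alpha$ of a stable law. A one-sided third-moment inequality replaces the calculations with moments up to the eighth order. The bound is obtained in a slightly sharper form, and a gap concerning the random truncation of the estimate is closed.
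\end{abstract}

\section{Introduction}

Stable laws are the only possible limits of centred and scaled sums of independent identically distributed (i.i.d.) random variables. This makes them a natural model for heavy-tailed data, with the tails governed by the exponent $0<\alpha\le2$. Their densities are rarely elementary, but their logarithmic moments are explicit. In the book of \citet{Zol} this observation is turned into a method of estimation, which we now recall.

Let $X_1,\dots,X_n$, $n\ge2$, be i.i.d.\ strictly stable random variables with the characteristic function
\[
\hat g(k;\nu,\theta,\tau)=\exp\Bigl\{-\exp\Bigl\{\nu^{-1/2}\Bigl(\log|k|+\tau-i\frac\pi2\theta\sign k\Bigr)+\mathbb C\,(\nu^{-1/2}-1)\Bigr\}\Bigr\}.
\]
Here $\mathbb C$ is Euler's constant, and the admissible values of the parameters are $\nu=\alpha^{-2}\ge1/4$, $|\theta|\le\min(1,2\sqrt\nu-1)$ and $\tau\in\mathbb R$. A general stable sample $Y_1,Y_2,\dots$ is reduced to this case, with the same $\alpha$, by taking $X_j=Y_{3j-2}-(Y_{3j-1}+Y_{3j})/2$.

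Put $U_i=\sign X_i$ and $V_i=\log|X_i|$. For any sample $Z_1,\dots,Z_n$ write $A_Z=\frac1n\sum Z_i$ and $B_Z^2=\frac1{n-1}\sum(Z_i-A_Z)^2$. The estimates are
\[
\tilde\theta=A_U,\qquad \hat\nu=\frac6{\pi^2}B_V^2-\frac32B_U^2+1,\qquad
\tilde\nu=\max(\hat\nu,T),\qquad \tilde\alpha=\frac1{\sqrt{\tilde\nu}},
\]
where $T=(1+|\tilde\theta|)^2/4$. We also need the quantities
\[
P_3=\sqrt[4]3\,\Bigl(3|\theta|\sqrt{1-\theta^2}+\frac6{\pi^2}\sqrt{\mean(V_1-\tau)^4}\Bigr),\qquad
\rho=3\sqrt2\,\Bigl(\frac{1-\theta^2}n\Bigr)^{1/4}.
\]
Our aim is to prove the following theorem.

\begin{thm}\label{thm}
For all admissible parameters and all $n\ge2$,
\begin{equation}\label{eq:new}
\sqrt{\mean(\tilde\alpha-\alpha)^2}\le\frac{\sqrt{\mean(\hat\nu-\nu)^2}}{2\nu^{3/2}}+\frac{12}n(P_3+\rho)^2 .
\end{equation}
Consequently $\mean\tilde\alpha-\alpha=O(1/\sqrt n)$ and
\begin{equation}\label{eq:old}
\mean(\tilde\alpha-\alpha)^2\le\frac{\mean(\hat\nu-\nu)^2}{4\nu^3}
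+\frac{12}{n\nu^{3/2}}\sqrt{\mean(\hat\nu-\nu)^2}\Bigl(P_3^2+\frac{\sqrt{P_3'}}{n^{1/8}}\Bigr)
+144\Bigl(\frac{P_3^4}{n^2}+\frac{P_3'}{n^{9/4}}\Bigr),
\end{equation}
with $P_3'$ given by \eqref{eq:P3'} below.
\end{thm}

The assertion about the bias and inequality \eqref{eq:old} form the main theorem of \citet{YS}, which improved a bound obtained by Yanushkevichiene in 1981. Their proof is the only one we know. It bounds the Taylor remainder of $\tilde\nu^{-1/2}$ through $\mean(\hat\nu-\nu)^4$. This requires the moments of $U$ and $V$ up to the eighth order and the full expansion of the fourth central moment of a sample variance.

We keep their idea of linearizing $\tilde\nu^{-1/2}$, but observe that, by convexity, the remainder matters only when $\nu$ is \emph{under}estimated. Up to a small error, $\hat\nu-\nu$ is a mean of i.i.d.\ variables bounded from below, and the third moment of its negative part is bounded in a few lines (Lemmas~\ref{lem:taylor} and~\ref{lem:third}). No moment of $V$ above the fourth is needed for this.

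We also supply a missing step. The proof of Proposition~2.1 of \citet{YS} rests on the inequality $|\tilde\nu-\nu|\le|\hat\nu-\nu|$. This is true for $\alpha\le1$, but for $\alpha>1$ the random level $T$ can exceed $\nu$. For instance, take the normal law ($\nu=1/4$), $n=3$, and signs that are not all equal. Then $T=4/9$, while $\hat\nu=6B_V^2/\pi^2-1$ lies in $(1/4,4/9)$ with positive probability. Proposition~\ref{prop} is a substitute valid for all parameters. One of its cases uses a rough bound on a sixth moment and a standard rate of convergence in the central limit theorem.

\section{Analysis of the estimation algorithm for strictly stable laws}

We write $\|\cdot\|_p$ for the $L^p$ norm, $\|\cdot\|=\|\cdot\|_2$, $x_+=\max(x,0)$ and $x_-=(-x)_+$. Reversing the signs of all observations replaces $\theta$ by $-\theta$ and leaves $\hat\nu$ and $\tilde\alpha$ unchanged, so we assume $\theta\ge0$. Put
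\begin{gather*}
r=\sqrt\nu=1/\alpha,\qquad u=1-\theta^2,\qquad w=\nu-1+\tfrac32u,\\
\bar U=U-\theta,\qquad W=\frac{\sqrt6}\pi(V-\tau),\qquad \psi=W^2-w+3\theta\bar U,\qquad
s^2=\mean\psi^2,\qquad M=s^2+w^2 .
\end{gather*}
Admissibility gives $2r\ge1+\theta$.

\begin{lemma}\label{lem:mom}
We have $\mean\bar U=0$, $\mean(W\,|\,U)=0$, $\mean W^2=w$ and $\mean(\psi\,|\,U)=2\theta\bar U$. Moreover,
\begin{gather}
s^2=\bigl(\tfrac{22}5\nu+2-6\theta^2\bigr)\nu+\tfrac{13}5-3\theta^4,\label{eq:s}\\
w\ge\tfrac34u,\qquad M\ge\tfrac{24}5w,\qquad P_3^2\ge\sqrt3\,M.\label{eq:M}
\end{gather}
\end{lemma}

\begin{proof}
Let $p_\pm=(1\pm\theta)/2$. The Mellin transform of a strictly stable law \citep[Theorem~2.6.3]{Zol} is, for small $|t|$,
\[
\mean\bigl(e^{t(V-\tau)};\,U=\pm1\bigr)=\frac{\sin\pi p_\pm t}{\sin\pi t}\,G(t),\qquad
G(t)=e^{\mathbb C(1-r)t}\frac{\Gamma(1-rt)}{\Gamma(1-t)}=\exp\sum_{j\ge2}\frac{\zeta(j)}j(r^j-1)t^j .
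\]
Its expansion is $p_\pm\bigl(1+\frac{\pi^2}{12}(\nu+1-2p_\pm^2)t^2+O(t^3)\bigr)$. Hence $\prob(U=\pm1)=p_\pm$, $\mean(W\,|\,U)=0$ and $\mean(W^2\,|\,U)=w-\theta\bar U$, and the first four identities follow.

Summing over the two signs gives $\mean e^{t(V-\tau)}=G(t)\cos(\pi\theta t/2)/\cos(\pi t/2)$. From this we read off the following cumulants of $W$:
\begin{equation}\label{eq:cum}
\begin{gathered}
\kappa_3=2\zeta(3)(6/\pi^2)^{3/2}(r^3-1),\qquad
\kappa_4=\tfrac92(1-\theta^4)+\tfrac{12}5(\nu^2-1),\\
\kappa_6=54(1-\theta^6)+\tfrac{192}7(\nu^3-1).
\end{gathered}
\end{equation}
Since $\mean(W^2\bar U)=-\theta u$, we get
\[
M=\mean W^4+3\theta^2u=\kappa_4+3w^2+3\theta^2u=\tfrac{24}5w+\tfrac35(3w-2u)^2+\tfrac3{10}u(16-15u).
\]
The first expression gives $P_3^2\ge\sqrt3\,M$, because $P_3=\sqrt[4]3\,(3\theta\sqrt u+\sqrt{\mean W^4})$. The second gives \eqref{eq:s}, and the third gives $M\ge\frac{24}5w$. Finally, $\nu\ge(1+\theta)^2/4$ implies $w-\frac34u\ge\theta(1-\theta)/2\ge0$.
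\end{proof}

Next we replace $\hat\nu$ by its linear part, using the decomposition of \citet{H48}. Put
\[
\xi=A_\psi,\qquad a=\max(\nu+\xi,T)^{-1/2}.
\]

\begin{lemma}\label{lem:lin}
We have
\[
\frac{s^2}n\le\mean(\hat\nu-\nu)^2\le\frac{s^2}n+\frac{20w^2}{n^2},\qquad \|\tilde\alpha-a\|\le\frac{15M}{4n}.
\]
\end{lemma}

\begin{proof}
Apply the identity $B_Z^2=A_{Z^2}-\binom n2^{-1}\sum_{i<j}Z_iZ_j$ to $W$ and to $\bar U$. As $\bar U^2=u-2\theta\bar U$, it gives
\[
\hat\nu=\nu+\xi+R,\qquad R=\binom n2^{-1}\sum_{i<j}\bigl(\tfrac32\bar U_i\bar U_j-W_iW_j\bigr).
\]
The terms of $R$ are orthogonal to one another and to $\xi$. By $\mean(W\bar U)=0$ and \eqref{eq:M},
\[
\mean R^2=\binom n2^{-1}\bigl(\tfrac94u^2+w^2\bigr)\le\frac{20w^2}{n^2}.
\]
This proves the first claim. The function $x^{-1/2}$ has Lipschitz constant $4$ on $[1/4,\infty)$, and $T\ge1/4$. Therefore $\|\tilde\alpha-a\|\le4\|R\|\le8\sqrt5\,w/n\le15M/(4n)$.
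\end{proof}

We now turn to the truncation. It is convenient to measure its level by $z=2r(\sqrt T-r)$ instead of $T-\nu$, and to put
\[
m=\max(\xi,z).
\]
The next proposition says that $m$ is hardly larger than $\xi$ in mean square. For related results on independent normal estimates of ordered means see \citet{Lee} and \citet{Kelly}.

\begin{prop}\label{prop}
For all admissible parameters,
\[
\frac{\alpha^3}2\|m\|\le\frac{\alpha^3s}{2\sqrt n}+\frac{5M}n .
\]
\end{prop}

\begin{proof}
If $\nu\ge1$, then $z\le0$, so $|m|\le|\xi|$ and we are done. Let $\nu<1$. Put $y=\tilde\theta-\theta$ and $d=r(2r-1-\theta)\ge0$, so that $z=r(|\tilde\theta|-\theta)-d$.

\smallskip
\emph{Case 1: $\theta\ge2/3$.} We have $z=\max(z_1,z_2)$, where $z_1=ry-d$ and $z_2=-r(y+2\theta)-d$. With $\Delta=(z_1-\xi)_+$,
\[
|m|\le|\xi+\Delta|+(z_2)_+,\qquad (\xi+\Delta)^2-\xi^2=\Delta(2z_1-\Delta)\le2ry\Delta .
\]
Write $\Delta=(b/n+H)_+$, where $b=r\bar U_1-\psi_1$ and $H$ is independent of $X_1$. On the event $U_1=1$,
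\[
b\le(r-3\theta)(1-\theta)+w\le(2\theta-r)(1+\theta)=\mean(b\,|\,U_1=-1).
\]
The middle inequality is equivalent to $2r+w\le5\theta-\theta^2$, which holds because $2r+w\le\frac72-\frac32\theta^2$ and $\theta\ge2/3$. Jensen's inequality now gives $\mean(\Delta\,|\,U_1=1)\le\mean(\Delta\,|\,U_1=-1)$. Thus $\mean(y\Delta)=\mean(\bar U_1\Delta)\le0$, and $\|\xi+\Delta\|\le\|\xi\|=s/\sqrt n$.

The variable $(z_2)_+$ is at most $1-\theta$ and vanishes unless $y<-2\theta$. The inequality $\prob(y\le-t)\le e^{-nt^2/2}$, $t>0$, of \citet{H63} gives $\|(z_2)_+\|\le ue^{-4n/9}\le u/n$. This suffices, since $\alpha^3u/2\le4u\le5M$ by \eqref{eq:M}.

\smallskip
\emph{Case 2: $\theta<2/3$.} We separate the gain from the loss caused by truncation:
\begin{equation}\label{eq:gain}
m^2\le\xi^2-(-\xi-2d)_+^2+(r|y|-d)_+^2 .
\end{equation}
To see this, note that $|z+d|\le r|y|$, and that $g(x)=x^2-(-x-2d)_+^2$ is nonnegative everywhere and nonincreasing for $x\le0$. If $m=z>0$, then $m\le r|y|-d$, and \eqref{eq:gain} follows from $g(\xi)\ge0$. Otherwise $g(m)\le g(\xi)$, and \eqref{eq:gain} follows from $-m-2d\le-z-2d\le r|y|-d$.

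To compare the gain with the loss we need three rough bounds:
\begin{equation}\label{eq:rough}
s^2\ge4\nu,\qquad s^2\ge\tfrac{10}3,\qquad \alpha u\,\mean|\psi|^3\le483 .
\end{equation}
For $\theta\le2/3$ the bracket in \eqref{eq:s} is at least $\frac{11}{10}(1+\theta)^2+2-6\theta^2\ge3-\theta$, so
$s^2\ge(3-\theta)\nu+\frac{13}5-\frac89\theta$. This is at least $2\nu+2\ge4\nu$. It is also at least $10/3$, because $(3-\theta)\nu\ge(3-\theta)(1+\theta)^2/4\ge\frac34+\theta$. Further, by \eqref{eq:cum} and $\nu<1$ we have $w\le\frac32$, $|\kappa_3|\le1$, $\kappa_4\le\frac92$ and $\kappa_6\le54$. Hence
\[
\mean|W^2-w|^3\le\mean W^6+w^3=\kappa_6+15\kappa_4w+10\kappa_3^2+16w^3<6.1^3 .
\]
As $\mean|\bar U|^3=1-\theta^4$, we get $\|\psi\|_3\le6.1+3\theta$. By the inequality of arithmetic and geometric means,
$\alpha u\,\mean|\psi|^3\le2(1-\theta)(6.1+3\theta)^3\le\frac29(27.3/4)^4<483$. This proves \eqref{eq:rough}.

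We use the central limit theorem in the following form \citep[Theorem~4]{Tyu}.\footnote{This is the bound in the metric $\zeta_2$, rescaled, with $\sqrt{2\pi}/8$ rounded up to $1/3$. It is stated there for bounded $f$. For general $f$, let $f'$ pass linearly to zero outside $[-L,L]$, and use dominated convergence as $L\to\infty$.} Let $Z_i$ be i.i.d.\ and centred, with variance $v^2>0$, and let $N$ be normal with mean $0$ and variance $1/n$. If $f'$ has Lipschitz constant $2$, then
\begin{equation}\label{eq:clt}
|\mean f(A_Z)-\mean f(vN)|\le\frac{2\,\mean|Z_1|^3}{3v\,n^{3/2}} .
\end{equation}
Now put $v=r\sqrt u$, so that $2v\le s$. Inequality \eqref{eq:gain} remains true if the subtracted term is multiplied by $\lambda=2v^2/s^2<1$. For normal variables even this reduced gain covers the loss:
\[
\lambda\,\mean(sN-2d)_+^2=2\,\mean(vN-2dv/s)_+^2\ge2\,\mean(vN-d)_+^2=\mean(v|N|-d)_+^2 .
\]
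Apply \eqref{eq:clt} to $Z=-\psi$ with $f(x)=(x-2d)_+^2$, and to $Z=r\bar U$ with $f(x)=(|x|-d)_+^2$. Since $\mean|r\bar U|^3/v\le2\nu$, we obtain
\[
\mean m^2\le\frac{s^2}n+\frac{4\nu}{3n^{3/2}}\Bigl(\frac{u\,\mean|\psi|^3}{s^3}+1\Bigr).
\]
Take square roots, using $\sqrt{x^2+\varepsilon}\le x+\varepsilon/(2x)$. By \eqref{eq:rough} and $M\ge s^2$,
\[
\frac{\alpha^3}2\Bigl(\|m\|-\frac s{\sqrt n}\Bigr)\le\frac1{3n}\Bigl(\frac{\alpha u\,\mean|\psi|^3}{s^4}+\frac\alpha s\Bigr)\le\frac{15}n\le\frac{5M}n.\qedhere
\]
\end{proof}

\section{Bounding the mean-square deviation of the estimate $\tilde\alpha$}

Two lemmas precede the proof of the theorem. The first shows that the remainder of the linearization involves only the negative part of $\xi$.

\begin{lemma}\label{lem:taylor}
For every sample,
\[
(a-\alpha)^2\le\frac{\alpha^6}4m^2+12\alpha^3\xi_-^3 .
\]
\end{lemma}

\begin{proof}
Let $a\le\alpha$. If $a^{-2}=\nu+\xi$, then $\alpha-a\le\alpha^3\xi/2$ by the convexity of $x^{-1/2}$. If $a^{-2}=T$, then $\alpha-a=(\sqrt T-r)/(r\sqrt T)\le\alpha^3z/2$. In both cases $0\le\alpha-a\le\alpha^3m/2$.

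Let $a>\alpha$, and put $x=\nu-a^{-2}$ and $t=\alpha/a<1$. Since $z\le T-\nu$, we have $0<x\le-m\le\xi_-$. Also $\alpha^2x=1-t^2$ and $a\le2$, whence $1-t=\alpha x\,at/(1+t)\le\alpha x$. Therefore
\[
(a-\alpha)^2-\frac{\alpha^6x^2}4=\frac{a^2}4(1-t)^3(2+t)(2+t+t^2)\le12(1-t)^3\le12\alpha^3x^3.\qedhere
\]
\end{proof}

The second lemma rests on a one-sided inequality of Rosenthal type, whose sharp form is due to \citet{Pin}. The form needed here follows from the usual device of leaving out one summand.

\begin{lemma}\label{lem:third}
We have $\mean\xi_-^3\le s\,n^{-3/2}(\sqrt M+\rho)^2$.
\end{lemma}

\begin{proof}
For all real $c$ and $x$,
\[
x(c+x)_+^2\le xc_+^2+2c_+x^2+x_+^3 .
\]
Indeed, for $x\ge0$ we have $(c+x)_+\le c_++x$, and for $x<0$ convexity gives $(c+x)_+^2\ge c_+^2+2c_+x$. Let $S=-\sum_{i=1}^n\psi_i$ and $S'=S+\psi_1$. Taking $c=S'$ and $x=-\psi_1$, we get by symmetry and independence
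\[
\mean S_+^3=n\,\mean(-\psi_1S_+^2)\le2ns^2\,\mean S'_++n\,\mean\psi_-^3\le n^{3/2}s^3+ns\|\psi_-\|_4^2 .
\]
The last step uses $2\mean S'_+=\mean|S'|\le s\sqrt n$ and the Cauchy--Schwarz inequality. Next, $\psi_-\le w+3\bar U_-$ and $\mean\bar U_-^4=\frac12(1-\theta)(1+\theta)^4\le4u$, so $n^{-1/4}\|\psi_-\|_4\le w+\rho$. Thus
\[
\mean\xi_-^3=n^{-3}\mean S_+^3\le s\,n^{-3/2}\bigl(s^2+(w+\rho)^2\bigr)\le s\,n^{-3/2}(\sqrt M+\rho)^2.\qedhere
\]
\end{proof}

\paragraph{Proof of Theorem~\ref{thm}.}
Put $Q=(\sqrt M+\rho)^2$. Lemmas~\ref{lem:taylor} and~\ref{lem:third} and Proposition~\ref{prop} give
\[
\|a-\alpha\|^2\le\Bigl(\frac{\alpha^3s}{2\sqrt n}+\frac{5M}n\Bigr)^2+2\cdot\frac{\alpha^3s}{2\sqrt n}\cdot\frac{12Q}n
\le\Bigl(\frac{\alpha^3s}{2\sqrt n}+\frac{5M+12Q}n\Bigr)^2 .
\]
By Lemma~\ref{lem:lin} and the inequality $5+\frac{15}4<12(\sqrt3-1)$,
\[
\|\tilde\alpha-\alpha\|\le\frac{\alpha^3}2\|\hat\nu-\nu\|+\frac{12}n\bigl(Q+(\sqrt3-1)M\bigr).
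\]
By \eqref{eq:M}, $Q+(\sqrt3-1)M\le(\sqrt[4]3\sqrt M+\rho)^2\le(P_3+\rho)^2$. This proves \eqref{eq:new}. Together with Lemma~\ref{lem:lin} it gives $|\mean\tilde\alpha-\alpha|\le\|\tilde\alpha-\alpha\|=O(1/\sqrt n)$.

It remains to compare constants. \citet{YS} define
\begin{equation}\label{eq:P3'}
P_3'=n^{1/4}\bigl((P_3+\rho')^4-P_3^4\bigr),\qquad
\rho'=\frac32\Bigl(\frac{|P_1|}n\Bigr)^{1/4}+\frac6{\pi^2}\Bigl(\frac{|P_2|}n\Bigr)^{1/4}.
\end{equation}
The value of $P_1$ is immaterial here. With $h=1/(n-1)$ and like terms collected, their $P_2$ is
\begin{align*}
P_2={}&8\pi^8\Bigl(\frac{17(1-\theta^6)}{128}+\frac{\nu^4-1}{15}\Bigr)+(72+180h+156h^2+48h^3)c_2^4\\
&+(156+300h+144h^2)c_2^2c_4+(32+24h+8h^3)c_4^2+24(1+h)c_2c_6\\
&+96(1+h)(1-h^2)c_2c_3^2+32(1-h^2)c_3c_5,
\end{align*}
where the $c_j$ are the cumulants of $V$. Thus $c_2=\var V$, $c_5=24\zeta(5)(r^5-1)$, and $c_j=(\pi/\sqrt6)^j\kappa_j$ for $j=3,4,6$.

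Clearly $c_3c_5\ge0$. Since $\nu\ge(1+\theta)^2/4\ge\theta$, we have $c_4,c_6\ge0$ by \eqref{eq:cum}, and also $\nu^4-1\ge\theta^6-1$. So every term of $P_2$ is nonnegative, and the first is at least $8\pi^8(\frac{17}{128}-\frac1{15})(1-\theta^6)\ge\pi^8u/4$. Hence $\rho'\ge\rho$, which implies
\[
(P_3+\rho)^4\le P_3^4+\frac{P_3'}{n^{1/4}},\qquad (P_3+\rho)^2\le P_3^2+\frac{\sqrt{P_3'}}{n^{1/8}} .
\]
Squaring \eqref{eq:new} now yields \eqref{eq:old}.\qed

\section{Conclusion}

The bound of Yanushkevichiene and Saenko has been proved for every strictly stable law and every $n\ge2$, with the random truncation taken into account. Only the lower tail of the linear part of $\hat\nu$ enters the remainder of the linearization, so the fourth moment of the sample variance is not needed. As a result, the long expressions $P_1$ and $P_2$ in the bound can be replaced by the single term $\rho=3\sqrt2\,((1-\theta^2)/n)^{1/4}$.

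\end{document}
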